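# Forbidden Fragments, Limited Gains: Counting Induced Subgraphs with Local $k$-WL on Restricted Hosts

Claude

*Autonomous unpublished manuscript*

## Abstract

Local $k$-WL counts connected induced patterns with at most $k+2$ vertices, and on unrestricted host graphs this is best possible. We study how far the bound improves when the local neighbourhoods of the host exclude an induced subgraph $J$. For patterns with $t$ vertices, we prove that there are exactly three regimes. If $J$ is an induced subgraph of $P_4$, dimension two suffices. If $J$ is $C_4$ or $2K_2$, the required dimension lies between $t/2-O(1)$ and $3t/4+O(1)$. For every other $J$ it is $t-t^{\Theta(1/h)}$, where $h=|V(J)|$, the constants are absolute, and the exponent is below one. Thus every forbidden graph gives a polynomial saving, and the order of the exponent depends only on its size. For triangle-free hosts the saving is $\Theta(\sqrt{t\log t})$. For hosts of VC dimension at most $D$ it is $\Theta(t\log D/D)$, which also settles the order of the saving for hosts of bounded degree.

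## 1 Introduction

The ability to count small patterns is a standard measure of the expressiveness of a graph neural network, and it is usually analysed through the Weisfeiler–Leman (WL) hierarchy. The cost of $k$-WL is exponential in $k$, so one wants the least dimension that determines a given count.

Roy, Das, Maity, Kumar and Dasgupta [19] study Local $k$-WL, which runs $k$-WL on the $r$-hop neighbourhood $G_v^r$ of each vertex $v$. They give two rules for choosing $k$ for induced counts. If the neighbourhoods are planar, or have bounded treewidth, rank-width or genus, a constant dimension suffices (their Theorem 4). Otherwise they use dimension $t-2$ for a pattern with $t$ vertices (their Theorem 6). The first rule works by identifying each neighbourhood up to isomorphism. It therefore does not cover triangle-free, claw-free or chordal neighbourhoods, which no fixed dimension identifies.

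For unrestricted hosts the answer is known. Chen et al. [5] gave the basic upper bound. Building on Roberson [18] and Neuen [16], Lanzinger and Barceló [13] proved that counting any induced $t$-vertex pattern has WL dimension exactly $t-1$. They note that their counterexamples need not resemble practical inputs. Curticapean and Neuen [6] treat sums of induced counts, again on unrestricted hosts.

The closest results we know for restricted hosts concern isomorphism. Booth and Colbourn [3] showed that forbidding an induced subgraph $J$ leaves graph isomorphism as hard as in general, unless $J$ is an induced subgraph of $P_4$. Dahan et al. [7] use the VC dimension to bound the WL dimension needed to separate graphs at large edit distance. We consider exact counts on classes where identification needs unbounded dimension.

### 1.1 Our Contributions

1. **Every forbidden graph helps.** Excluding an induced subgraph on $h\ge3$ vertices lowers the dimension to at most $t-\lfloor t^{1/(h-1)}\rfloor$ (Theorem 1).
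2. **A matching limit.** For every such graph, the saving is at most $t^{80/h}$ for large $t$ (Theorem 4). The key step is a linear algebra argument showing that one of four variants of the Cai–Fürer–Immerman (CFI) construction avoids the given graph.
3. **A classification.** A single forbidden induced subgraph gives a linear saving exactly when it is $C_4$, $2K_2$ or an induced subgraph of $P_4$ (Theorem 5).
4. **VC dimension and degree.** We determine the saving up to absolute constant factors for both parameters (Theorem 6). It follows that finitely many forbidden subgraphs, not necessarily induced, give a linear saving exactly when one of them is bipartite (Corollary 1).

The upper bounds hold for attributed hosts and patterns. The lower bounds use unattributed hosts and connected patterns.

**Outline of the paper:** Section 2 fixes notation and reduces the question for Local $k$-WL to one for $k$-WL. Section 3 proves the upper bounds, and Section 4 constructs the hard hosts. Section 5 combines the two, and Section 6 concludes.

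## 2 Preliminaries

Graphs are finite and simple and may carry vertex colours. Membership in a graph class ignores colours. A graph is *$J$-free* if it has no induced copy of $J$. The *count* of a pattern $P$ in $G$ is the number of vertex sets that induce a copy of $P$, respecting colours.

### 2.1 Graph Parameters

We write $tw(F)$ for treewidth. If all but $m$ vertices of $F$ form an independent set, then $tw(F)\le m$. If all but $m$ vertices induce a forest, then $tw(F)\le m+1$.

A *bramble* is a family of connected vertex sets whose pairwise unions are connected. Seymour and Thomas [21] proved that $tw(F)>k$ if and only if $F$ has a bramble such that every set of at most $k+1$ vertices is disjoint from some member.

An *$a$-hole* is a pair of disjoint sets of $a$ vertices with no edge between them.

A vertex set $Z$ is *shattered* if each of its subsets equals $N(v)\cap Z$ for some vertex $v$. The *VC dimension* is the largest size of a shattered set. Each vertex of a shattered set $Z$ has at least $2^{|Z|-1}$ neighbours. Hence maximum degree $d$ implies VC dimension at most $1+\log_2d$.

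### 2.2 Weisfeiler–Leman and the Bijective Pebble Game

Write $G\simeq_kG'$ if $k$-WL does not distinguish $G$ and $G'$. Equivalently, Duplicator wins the bijective game with $k+1$ pairs of pebbles [4, 12]. In each round, Spoiler lifts a pair, Duplicator chooses a bijection $f:V(G)\to V(G')$, and Spoiler places the pair on some $(v,f(v))$. Duplicator must keep the pebbled map a partial isomorphism.

For tuples $x$ in $G$ and $x'$ in $G'$ of length $\ell\le k+1$, write $x\equiv x'$ if she wins from that position. We use four standard facts.

- **(F1)** Equivalent tuples have the same colours, equalities and adjacencies, and their corresponding subtuples are equivalent. For $k\ge2$ they also have the same distances.
- **(F2)** If $x\equiv x'$ and $\ell\le k$, some bijection $f$ satisfies $(x,v)\equiv(x',f(v))$ for all $v$. In particular, if $G\simeq_kG'$, their $\ell$-tuples can be matched in equivalent pairs.
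- **(F3)** If $x\equiv x'$ and $\ell<k$, add to the colour of each vertex its adjacencies to the entries of $x$, respectively $x'$. The resulting graphs are $\simeq_{k-\ell}$-equivalent.
- **(F4)** Complementing both graphs preserves $\simeq_k$, and so does passing to their stable 1-WL colourings. In the stable colourings, the class sizes and the degrees between classes are the same in both graphs.

We also use Dvořák's theorem [9], in the coloured form given in [13]: if $G\simeq_kG'$, every coloured graph of treewidth at most $k$ has equally many colour-preserving homomorphisms to $G$ and to $G'$.

**Definition 1.** For a class $\mathcal C$, let $k_{\mathcal C}(t)$ be the least $k\ge1$ such that any two coloured graphs $G\simeq_kG'$ in $\mathcal C$ have equal counts of all patterns with at most $t$ vertices. We call $t-k_{\mathcal C}(t)$ the *saving*. For the class of $J$-free graphs we write $k_J(t)$.

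### 2.3 Local $k$-WL

Local $k$-WL adds the distance from $v$ to the colours of $G_v^r$ and gives $v$ the $\simeq_k$-class of this graph as an attribute. It then runs 1-WL on the attributed host. The next lemma, which follows the arguments of [19], transfers all our bounds to this model.

**Lemma 1.**

1. Let $k\ge k_{\mathcal C}(t)$. On hosts whose neighbourhoods $G_v^r$ lie in $\mathcal C$, Local $k$-WL determines the count of every connected pattern with at most $t+1$ vertices and radius at most $r$.
2. If $G\simeq_{k+1}G'$, then Local $k$-WL does not distinguish $G$ and $G'$, for any $r$.

*Proof.* Let $u$ be a centre of the pattern $P$, and let $v$ have the colour of $u$. The induced embeddings sending $u$ to $v$ correspond to the induced embeddings of $P-u$ in $G_v^r$ that send neighbours of $u$ to distance one and all other vertices to distance at least two. The attribute of $v$ determines their number. Summing over $v$ and dividing by $|\mathrm{Aut}(P)|$ proves part 1.

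Part 2 is Theorem 3 of [19]. Duplicator leaves one pair on two equivalent roots. Her bijections preserve distances, so they restrict to the neighbourhoods. Equivalent vertices therefore receive equal attributes, and her strategy also wins on the attributed hosts. ∎

## 3 Deciding $k$ from Excluded Local Substructures

In this section we extract a graph of large treewidth from any failure to count. We then show how each restriction on the hosts constrains this graph.

### 3.1 Witnesses

Fix graphs $G,G'$, a finite index set $T$, and a colour $c(i)$ for each $i\in T$. Consider the tuples $(z_i)_{i\in T}$, with repetitions allowed, in which $z_i$ has colour $c(i)$. For a graph $Q$ on $T$, define:

- $\hom_c(Q,G)$, the number of these tuples in $G$ with $z_i\sim z_j$ whenever $ij\in E(Q)$;
- $\mathrm{ind}_c(Q,G)$, the number with $z_i\sim z_j$ exactly when $ij\in E(Q)$.

Call $Q$ *unbalanced* if $\mathrm{ind}_c(Q,G)\ne\mathrm{ind}_c(Q,G')$. A *witness* is an edge-minimal graph $F$ on $T$ with $\hom_c(F,G)\ne\hom_c(F,G')$. We have $\hom_c(F,\cdot)=\sum_{Q\supseteq F}\mathrm{ind}_c(Q,\cdot)$, and this relation is invertible. So a witness exists if and only if an unbalanced graph does. If $G\simeq_kG'$, every witness has treewidth greater than $k$.

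The following step is the inclusion–exclusion argument of Lovász [14] and Müller [15] for edge reconstruction.

**Lemma 2.** If $F$ is a witness and $R\subseteq E(F)$, then some unbalanced $Q$ satisfies $E(Q)\cap E(F)=R$.

*Proof.* Identifying graphs on $T$ with their edge sets, we have
$$
\sum_{Q:\,Q\cap F=R}\mathrm{ind}_c(Q,\cdot)=\sum_{R\subseteq R'\subseteq F}(-1)^{|R'\setminus R|}\hom_c(R',\cdot).
$$
On the right, exactly one term differs between $G$ and $G'$, namely the one with $R'=F$. Hence some term on the left differs. ∎

**Lemma 3.** Let $P$ be a pattern with the fewest vertices whose counts in $G$ and $G'$ differ. Take $T=V(P)$ with its colouring. Then $P$ is unbalanced, and every unbalanced graph on $T$ is an induced subgraph of $G$ or of $G'$.

*Proof.* Sort the tuples counted by $\mathrm{ind}_c(Q,\cdot)$ according to which entries coincide. The tuples with repetitions are induced embeddings of smaller patterns, so they contribute equally in both graphs. The injective tuples contribute $|\mathrm{Aut}(Q,c)|$ times the count of $(Q,c)$. ∎

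### 3.2 An arbitrary forbidden graph

**Theorem 1.** If $J$ has $h\ge3$ vertices and $t\ge2$, then
$$
k_J(t)\le t-\lfloor t^{1/(h-1)}\rfloor .
$$
If $h=3$, then $k_J(t)\le t-\Omega(\sqrt{t\log t})$.

*Proof.* Let $G\simeq_kG'$ be $J$-free and differ on a pattern with at most $t$ vertices. Choose $T$ as in Lemma 3, and let $F$ be a witness.

Suppose $F$ contains an $h$-clique. Choose $R$ to form a copy of $J$ on that clique. Lemmas 2 and 3 then give an induced $J$ in one of the hosts. So $F$ has no $h$-clique.

Add isolated vertices until $F$ has $t$ vertices. By the Erdős–Szekeres bound $R(h,a)\le\binom{a+h-2}{h-1}\le a^{h-1}$ on Ramsey numbers, it has an independent set of size $a=\lfloor t^{1/(h-1)}\rfloor$. Thus $k<tw(F)\le t-a$.

For $h=3$, use instead that every triangle-free graph on $t$ vertices has an independent set of size $\Omega(\sqrt{t\log t})$ [1]. ∎

### 3.3 Forbidding $P_4$, $C_4$ or $2K_2$

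The first case is well known.

**Lemma 4.** If $G\simeq_2G'$ are coloured $P_4$-free graphs, then $G\cong G'$.

*Proof.* We use induction on the number of vertices. A $P_4$-free graph with at least two vertices is disconnected or has a disconnected complement [20]. By (F4), we may assume that $G$ is disconnected. If $v\equiv v'$, Duplicator's strategy restricts to their components by (F1), so these components are isomorphic by induction. By (F2), each type of component occupies equally many vertices in both graphs. ∎

Excluding $C_4$ gives a linear saving for a different reason. The common neighbours of two non-adjacent vertices form a clique, and in a stable colouring two different clique classes are joined completely or not at all.

**Theorem 2.** If $J$ is $C_4$ or $2K_2$, then $k_J(t)\le\lceil3t/4\rceil+1$.

*Proof.* By complementation, take $J=C_4$. Let $k\ge3t/4+1$, and suppose that $k$-WL fails on some pattern with at most $t$ vertices.

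A *configuration* consists of an integer $p\ge0$, stably coloured $C_4$-free graphs $G\simeq_{k-2p}G'$, and a coloured index set $T$ that carries an unbalanced graph. Let $I\subseteq T$ be the set of indices whose colour classes are cliques, and put $S=T\setminus I$. By (F4), it does not matter which host defines $I$. We require
$$
|S|\le t-3p,\qquad |T|\le t-2p. \tag{1}
$$
In particular $p\le t/3$, so $k-2p\ge1$.

Refining the host colours splits each $\mathrm{ind}_c$ into a sum over refined colourings of $T$. An unbalanced graph therefore stays unbalanced for one of them. So Lemma 3 and (F4) give a configuration with $p=0$.

Choose a configuration with $|T|$ minimum, and let $F$ be a witness. By minimality, no proper subset of $T$ carries an unbalanced graph.

*Claim 1: $I$ is independent in $F$.*

Suppose $ij\in E(F)$ with $i,j\in I$, and let $K,K'$ be their colour classes.

Assume first that $K\ne K'$. Two vertices of $K$ with incomparable neighbourhoods in $K'$ would give an induced $C_4$. So these neighbourhoods are nested. By stability they have equal sizes, and hence they are equal. All vertices of $K'$ have equally many neighbours in $K$, so the two classes are joined completely or not at all. The same alternative holds in both hosts. Then either the edge $ij$ is redundant or both homomorphism counts vanish, which contradicts the definition of a witness.

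If $K=K'$, then $z_i\sim z_j$ means $z_i\ne z_j$. Hence
$$
\hom_c(F,\cdot)=\hom_c(F-ij,\cdot)-\hom_c(F/ij,\cdot),
$$
where $F/ij$ is the simple graph obtained by contraction. The first term agrees in both hosts by the minimality of $F$, and the second by the minimality of $T$. This is again a contradiction.

*Claim 2: no unbalanced $Q$ has an induced three-vertex path inside $S$.*

Suppose $i,l,j$ is such a path, with middle vertex $l$. By the minimality of $T$, the tuples with $z_i=z_j$ contribute equally to $\mathrm{ind}_c(Q,\cdot)$ in both hosts. By (F2), there are thus equivalent pairs $(x_i,x_j)\equiv(x'_i,x'_j)$ of distinct non-adjacent vertices with different numbers of extensions.

Recolour the hosts by adjacency to these pairs, as in (F3). Add to the colour of each remaining index its adjacencies to $i$ and $j$ in $Q$. Then $Q-\{i,j\}$ is unbalanced. Now pass to the stable colourings, keeping it unbalanced.

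Since $|S|\ge3$, we have $3(p+1)\le t$ and so $k-2p-2\ge1$. The new hosts are therefore $\simeq_{k-2p-2}$-equivalent. The classes of the indices in $I$ are still cliques. The class of $l$ consists of common neighbours of two distinct non-adjacent vertices, so it is now a clique as well. Thus $|T|$ drops by two and $|S|$ by at least three. This is a smaller configuration with parameter $p+1$, a contradiction.

*Conclusion.* Suppose $F[S]$ contains a cycle. Apply Lemma 2 with $R$ consisting of all but one of its edges. The resulting $Q[S]$ has two non-adjacent vertices in one component, and hence an induced three-vertex path. This contradicts Claim 2, so $F[S]$ is a forest. With Claim 1 and (1), we get
$$
k-2p<tw(F)\le\min\{|S|,\ |I|+1\}\le\min\Big\{t-3p,\ \frac{t-2p+1}{2}\Big\}.
$$
Thus $k<t-p$ and $k<(t+1)/2+p$. Averaging gives $k<(3t+1)/4$, contrary to the choice of $k$. ∎

### 3.4 Bounded VC dimension

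Here we fix the images of half of the pattern before choosing a witness. We then find a hole by random sampling, as in the work of Axenovich et al. [2].

**Theorem 3.** Let all graphs in $\mathcal C$ have VC dimension at most $D$, where $D\ge2$, and put $\gamma=\ln D/(12D)$. For all sufficiently large $t$,
$$
k_{\mathcal C}(t)\le\lceil(1-\gamma)t\rceil .
$$

*Proof.* Let $k=\lceil(1-\gamma)t\rceil$, and suppose $G\simeq_kG'$ in $\mathcal C$ differ on a pattern with at most $t$ vertices. Choose $T$ as in Lemma 3 and put $m=|T|$. A witness has treewidth above $k$, so $m>k$ is large. Also $k\ge(1-\gamma)m$.

Split $T=X\sqcup Y$ with $|X|=\lfloor m/2\rfloor\le k$. By (F2), some equivalent tuples $x,x'$ indexed by $X$ have different numbers of extensions to an unbalanced graph. For a graph $F$ on $T$ with no edge inside $X$, let $e(F,x)$ be the number of extensions of $x$ to a colour-preserving homomorphism from $F$. By inclusion–exclusion, some $F$ has $e(F,x)\ne e(F,x')$. Choose it edge-minimal.

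Fix $j\in Y$ and put $Z=N_F(j)\cap X$. The identity in Lemma 2 also holds for extensions of $x$ and $x'$. Hence every pattern of adjacencies to the entries indexed by $Z$ is realised by a vertex in at least one host. By (F2) it is realised in both. These entries are therefore distinct and shattered, so $|Z|\le D$.

Put $s=\lceil\gamma m\rceil$, and choose a uniformly random $s$-subset $B$ of $X$. For large $m$, a given $j\in Y$ has no $F$-neighbour in $B$ with probability at least
$$
\Big(1-\frac{s}{|X|-D}\Big)^D\ge(1-3\gamma)^D\ge e^{-6\gamma D}=D^{-1/2}.
$$
Since $|Y|D^{-1/2}\ge s$, the graph $F$ has an $s$-hole $(A,B)$ with $A\subseteq Y$ and $B\subseteq X$.

Call a function of at most $k+1$ vertex variables, defined on both hosts, *invariant* if it agrees on equivalent tuples. By (F1), colour and adjacency indicators are invariant. So are products of invariant functions with at most $k+1$ variables in total. By (F2), summing out a variable preserves invariance.

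Write $e(F,x)$ as a sum of products of indicators. The factors involving an index in $A$ use only indices in $T\setminus B$, and $|T\setminus B|=m-s\le k$. Summing their product over the variables in $A$ gives an invariant function on $T\setminus(A\cup B)$. Multiplying by the remaining factors gives an invariant function on $T\setminus A$, which also has size $m-s$. Summing over the variables in $Y\setminus A$ now shows that $e(F,x)=e(F,x')$, a contradiction. ∎

## 4 Theoretical Limits of Expressive Power

### 4.1 Filled CFI graphs

We use the CFI construction [4] in the form given by Roberson [18]. Let $F$ be a connected graph on $\{1,\dots,t\}$ with $t\ge2$, and let $E(i)$ be the set of edges at $i$. A *filling* assigns a value $\lambda(i,j)\in\{0,1\}$ to each unordered pair that is not an edge of $F$, including the pairs with $i=j$.

For $b\in\{0,1\}$, the graph $G_b$ has a *fibre* $V_i$ for each $i$. It consists of the pairs $(i,\alpha)$ with $\alpha\in\mathbb F_2^{E(i)}$, where the coordinates of $\alpha$ sum to $b$ if $i=1$ and to $0$ otherwise. Distinct vertices $(i,\alpha)$ and $(j,\beta)$ are adjacent when either

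- $ij\in E(F)$ and $\alpha_{ij}=\beta_{ij}$, or
- $ij\notin E(F)$ and $\lambda(i,j)=1$.

The usual construction has $\lambda=0$. Changes to whole blocks between fibres are also used, for another purpose, by Pikhurko and Verbitsky [17]. The strategy below is the standard one [8].

**Lemma 5.** If $tw(F)>k$, then $G_0\simeq_kG_1$ for every filling. Moreover, some connected pattern with $t$ vertices has different counts in $G_0$ and $G_1$.

*Proof.* A vector $\delta\in\mathbb F_2^{E(F)}$ defines the map $(i,\alpha)\mapsto(i,\alpha+\delta|_{E(i)})$, which preserves the adjacency rule. Call $\delta$ a *$z$-shift* if, viewed as an edge set, its set of odd-degree vertices is $\{1\}\triangle\{z\}$. A $z$-shift gives an isomorphism $G_0-V_z\to G_1-V_z$. Any path from $1$ to $z$ is a $z$-shift.

Take a bramble certifying $tw(F)>k$. Duplicator maintains a member $B$ avoiding the pebbled fibres, a vertex $z\in B$, and a $z$-shift $\delta$ that maps every pebbled vertex to its partner.

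Suppose that, after a pair is lifted, the pebbled fibres are indexed by $X$, with $|X|\le k$. For each $i$ she chooses a member $B_i$ disjoint from $X\cup\{i\}$ and a vertex $z_i\in B_i$. Adding to $\delta$ a path from $z$ to $z_i$ inside $B\cup B_i$ gives a $z_i$-shift $\delta_i$. It agrees with $\delta$ on all edges at $X$. Her bijection applies $\delta_i$ to the fibre $V_i$. Whichever vertex Spoiler picks, the invariant is restored.

Let $P$ be induced in $G_0$ by the vertices $(i,0)$. It contains $F$, so it is connected. Sort the vertex sets of size $t$ by the fibres they meet. The isomorphisms above show that sets missing a fibre contribute equally to both counts of $P$.

If we choose one vertex from each fibre of $G_1$, all their coordinates sum to $1$. So the ends of some edge of $F$ disagree, and the induced graph has fewer edges than $P$. The count of $P$ is therefore larger in $G_0$. ∎

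Consequently, $k_{\mathcal C}(t)\ge tw(F)$ whenever some filling puts both $G_0$ and $G_1$ in $\mathcal C$.

### 4.2 Choosing the filling

A fibre can hold many vertices of $J$, so a sparse base graph does not by itself exclude $J$. For $\mu,\nu\in\{0,1\}$, let $\lambda_{\mu\nu}$ be the filling with value $\mu$ inside fibres and value $\nu$ between different fibres.

**Lemma 6.** Let $J$ have $h$ vertices, and put $w=\lceil h/16\rceil$. Suppose every $w$ vertices of $F$ span fewer than $w(w-1)/4$ edges. Then, for one of the four fillings $\lambda_{\mu\nu}$, both $G_0$ and $G_1$ are $J$-free.

*Proof.* Suppose not. For each filling, fix an induced copy of $J$ in one of the two graphs. Let $\varphi_{\mu\nu}:V(J)\to V(F)$ record the fibres of its vertices. We claim that, for every $W\subseteq V(J)$ and each $\nu$,
$$
|\varphi_{0\nu}(W)|+|\varphi_{1\nu}(W)|\ge|W|/2. \tag{2}
$$

Let $M$ be the adjacency matrix of $J[W]$ over $\mathbb F_2$. Fix $\mu$, and divide $M+\mu\,\mathrm{Id}$ into blocks according to $\varphi_{\mu\nu}$.

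- A diagonal block has all entries equal to $\mu$.
- A block over a non-edge of $F$ has all entries equal to $\nu$.
- A block over an edge $ij$ has entries $1+\alpha_{ij}+\beta_{ij}$.

In each block, the $(u,v)$ entry thus has the form $f(u)+g(v)$.

Let $U_\mu\subseteq\mathbb F_2^W$ consist of the vectors whose coordinates sum to zero on each part of this partition. Its codimension is $|\varphi_{\mu\nu}(W)|$. The form of the blocks gives
$$
x^{\mathsf T}(M+\mu\,\mathrm{Id})y=0\qquad\text{for all }x,y\in U_\mu .
$$
Adding the equations for $\mu=0$ and $\mu=1$ yields $x^{\mathsf T}y=0$ for all $x,y\in U_0\cap U_1$. A self-orthogonal subspace of $\mathbb F_2^W$ has dimension at most $|W|/2$. On the other hand, $U_0\cap U_1$ has codimension at most the left side of (2). This proves (2).

By (2), one of $\varphi_{0\nu},\varphi_{1\nu}$ is injective on a subset of $W$ of size at least $|W|/4$. Apply this to $V(J)$ with $\nu=0$, and then to the resulting subset with $\nu=1$. We obtain a set $W$ of $w$ vertices on which some $\varphi_{\mu0}$ and some $\varphi_{\mu'1}$ are both injective.

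The first map sends the edges of $J[W]$ to distinct edges of $F$. The second sends the non-edges of $J[W]$ to distinct edges of $F$. One of these two sets has at least $w(w-1)/4$ elements, contrary to the assumption on $F$. ∎

### 4.3 Choosing the base graph

**Lemma 7.** Let $3a\le t$. A graph with at least $t+a$ vertices and no $a$-hole has a connected induced subgraph $F$ on $t$ vertices with $tw(F)\ge t-3a$.

*Proof.* Every set of $3a$ vertices contains a connected set of size at least $a$. Otherwise we could collect its components until their total size lies in $[a,2a)$, and the remaining vertices would give an $a$-hole.

So the graph has a component with at least $a$ vertices, and fewer than $a$ vertices lie outside it. Choose $F$ inside this component. The connected sets of size at least $a$ form a bramble in $F$, and any $t-3a$ vertices miss one of them. ∎

**Lemma 8.** For all sufficiently large $t$, there is a connected $t$-vertex graph $F$ of each of the following kinds. The parameters $\ell\ge3$, $h>80$ and $\Delta\ge2$ are fixed.

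1. $F$ is triangle-free, and $t-tw(F)=O(\sqrt{t\log t})$.
2. $F$ has no cycle of length at most $\ell$, and $t-tw(F)\le t^{\ell/(\ell+1)}$.
3. Every $w=\lceil h/16\rceil$ vertices span fewer than $w(w-1)/4$ edges, and $t-tw(F)\le t^{80/h}$.
4. $F$ has maximum degree at most $\Delta$, and $t-tw(F)\le3\lceil64t\ln\Delta/\Delta\rceil$.

*Proof.* Each stated restriction passes to induced subgraphs, so it suffices to supply a graph to which Lemma 7 applies.

For part 1, we use the pseudo-random triangle-free subgraph theorem of Guo and Warnke [11], applied to $K_n$. For an absolute constant $C$ and all large $n$, it gives a triangle-free graph on $n$ vertices with an edge between any two disjoint sets of size $\lceil C\sqrt{n\log n}\rceil$. Take $n=2t$.

The other parts follow the probabilistic method of Erdős [10]. For parts 2 and 3, take the random graph $G(2t,q)$ with $q=t^{-\theta}$ and $0<\theta<1$. Put $a=\lceil3\ln(2t)/q\rceil=O(t^\theta\log t)$. The probability of an $a$-hole is at most $(2t)^{2a}e^{-qa^2}=o(1)$.

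For part 2, choose $(\ell-1)/\ell<\theta<\ell/(\ell+1)$. The expected number of cycles of length at most $\ell$ is $O(t^{\ell(1-\theta)})=o(t)$. With probability $1-o(1)$, deleting a vertex from each leaves at least $3t/2$ vertices.

For part 3, note that $4/(w-1)\le64/(h-16)<80/h<1$. Choose $4/(w-1)<\theta<80/h$. The expected number of $w$-sets spanning at least $w(w-1)/4$ edges is $O(t^wq^{w(w-1)/4})=o(1)$.

For part 4, put $a=\lceil64t\ln\Delta/\Delta\rceil$. If $3a>t$, a path suffices. Otherwise take $G(4t,q)$ with $q=\Delta/(16t)$. The probability of an $a$-hole is at most $(4et/a)^{2a}e^{-qa^2}\le\Delta^{-2a}=o(1)$. By Markov's inequality, each vertex has degree above $\Delta$ with probability at most $1/4$. So with probability at least $1/2$ there are at most $2t$ such vertices, and we delete them. ∎

**Theorem 4.** For every graph $J$ on $h$ vertices and all sufficiently large $t$,
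$$
k_J(t)\ge t-t^{80/h}.
$$

*Proof.* This is trivial for $h\le80$. Otherwise take $F$ from Lemma 8(3), take the filling from Lemma 6, and apply Lemma 5. ∎

## 5 Characterization of Host Classes

**Theorem 5.** Let $J$ be a graph with $h$ vertices, and let $t$ be sufficiently large.

1. If $J$ is an induced subgraph of $P_4$, then $k_J(t)\le2$.
2. If $J$ is $C_4$ or $2K_2$, then $\lfloor t/2\rfloor\le k_J(t)\le\lceil3t/4\rceil+1$.
3. For every other $J$,
$$
\lfloor t^{1/(h-1)}\rfloor\ \le\ t-k_J(t)\ \le\ t^{\min\{5/6,\ 80/h\}}.
$$

If $J$ is a triangle or its complement, then $t-k_J(t)=\Theta(\sqrt{t\log t})$.

*Proof.* The upper bounds on $k_J(t)$ are Lemma 4 and Theorems 1 and 2.

For the lower bound in part 2, take $F=K_{\lfloor t/2\rfloor,\lceil t/2\rceil}$, which has treewidth $\lfloor t/2\rfloor$. Use filling $1$ on one side and $0$ on the other. Each $G_b$ then splits into a clique and an independent set, so it has no induced $C_4$ or $2K_2$. Lemma 5 gives the bound.

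For part 3, the exponent $80/h$ is Theorem 4. It remains to obtain the exponent $5/6$.

Suppose first that $J$ contains a triangle or three independent vertices. Take $F$ from Lemma 8(1). With the all-zero filling, $G_b$ maps homomorphically to $F$ and so has no triangle. With the all-one filling, the same holds for the complement of $G_b$. One of these fillings excludes $J$, and hence $t-k_J(t)=O(\sqrt{t\log t})$. Together with Theorem 1, this also proves the last assertion.

The graphs with neither a triangle nor three independent vertices are $C_5$, $C_4$, $2K_2$ and the induced subgraphs of $P_4$. So only $J=C_5$ is left. Take $F$ from Lemma 8(2) with $\ell=5$, and use the all-zero filling. A five-cycle in $G_b$ would project to a closed walk in $F$ containing an odd cycle of length at most five. Thus $t-k_J(t)\le t^{5/6}$. ∎

**Theorem 6.** Let $D\ge2$ be an integer. Suppose $\mathcal C$ contains all graphs of maximum degree at most $2^{D-1}$, and all its members have VC dimension at most $D$. For all sufficiently large $t$,
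$$
t-k_{\mathcal C}(t)=\Theta\Big(\frac{t\log D}{D}\Big),
$$
with absolute constants. In particular, on graphs of maximum degree at most $d$, where $d\ge4$, the saving is $\Theta(t\log\log d/\log d)$.

*Proof.* Theorem 3 bounds the saving from below. The bound from above is trivial for $D\le4$. Otherwise apply Lemma 8(4) with $\Delta=\lfloor(D-1)/2\rfloor$ and use the all-zero filling. Both hosts have maximum degree at most $\Delta2^\Delta\le2^{D-1}$, so Lemma 5 applies. For the last assertion, take $D=\lfloor\log_2d\rfloor+1$. ∎

**Corollary 1.** Let $\mathcal C$ be defined by a finite nonempty family of forbidden subgraphs, not necessarily induced. If one of them is bipartite, the saving is $\Omega(t)$. Otherwise, for some $\varepsilon>0$ and all large $t$, it lies between $t^\varepsilon$ and $t^{1-\varepsilon}$.

*Proof.* A bipartite member is contained in some $K_{b,b}$. In a shattered set of size $2b$, any $b$ vertices have at least $2^b$ common neighbours. So the VC dimension is below $2b$, and Theorem 3 applies.

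Otherwise there is an $\ell$ such that every member has an odd cycle of length at most $\ell$. Lemma 8(2) and Lemma 5, with the all-zero filling, bound the saving from above. Theorem 1 bounds it from below. ∎

By Lemma 1, these results give the limits for Local $k$-WL shown in Table 1.

**Table 1.** The largest size up to which Local $k$-WL counts all connected induced patterns, for large $k$ and with $r$ at least the radius of the pattern.

| Restriction on $G_v^r$ | Pattern size | Reference |
|---|---|---|
| None | $k+2$ | [13, 19] |
| $P_4$-free | unbounded | Lemma 4 |
| $C_4$-free or $2K_2$-free | between $4k/3-O(1)$ and $2k+3$ | Theorem 5 |
| $J$-free, with $J$ as in Theorem 5(3) | $k+k^{\Theta(1/h)}$, and at most $k+O(k^{5/6})$ | Theorem 5 |
| Triangle-free | $k+\Theta(\sqrt{k\log k})$ | Theorem 5 |
| VC dimension at most $D$, for large $D$ | $k+\Theta(k\log D/D)$ | Theorem 6 |
| Maximum degree at most $d$, for large $d$ | $k+\Theta(k\log\log d/\log d)$ | Theorem 6 |

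## 6 Conclusion

The guarantee of $k+2$ vertices for Local $k$-WL improves on every proper hereditary class of neighbourhoods. With one forbidden induced subgraph, the gain is polynomial but sublinear, except for $C_4$, $2K_2$ and the induced subgraphs of $P_4$. Our hard pairs are indistinguishable by global WL. The same asymptotic limits therefore apply to every architecture bounded by $(k+O(1))$-WL.

Two gaps remain in the classification. We have not determined the leading constant for $C_4$-free hosts, which lies between $1/2$ and $3/4$. We have also determined the exponent in Theorem 5(3) only up to an absolute constant factor.
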